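\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Seeded Compressed Sensing at Finite Size:\\ Logarithmic Blocks and Pinning of the Reconstruction Wave}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seeding (spatially coupled) matrices let message passing reconstruct approximately sparse signals at low measurement rates. The theory assumes that the block size $n$ diverges before the number of blocks $L$ does, and simulations by Barbier, Krzakala, M\'ezard and Zdeborov\'a suggested that $n$ must grow linearly with $L$. We study this question for two-Gaussian signals, noiseless measurements and Gaussian matrices of bounded coupling range. We construct a cross-validated variant of message passing that attains, down to any fixed error floor, the prediction of state evolution at rates reduced by a factor $1-\delta$. For $n\ge C\delta^{-3}$ it fails with probability at most $Le^{-c\delta^2n}$. We then prove a matching lower bound for uniform chains whose rate exceeds a nondegenerate state-evolution threshold by a small $\delta$. In the same range of $n$, a decoder making at most $\delta n/\log n$ matrix--vector products per block cannot carry the reconstruction beyond $e^{C\delta^2n}$ blocks. For such decoders and long chains, the required block size is therefore of order $\delta^{-2}\log L$.
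\end{abstract}

\section{Introduction}

A seeding matrix divides the signal into blocks and measures each block together with its neighbors. Reconstruction starts at a boundary, where there is an excess of measurements, and travels through the signal as a wave \cite{KMSSZ,DJM}. The cost of the boundary is shared among all the blocks, so low measurement rates call for long chains.

Barbier, Krzakala, M\'ezard and Zdeborov\'a \cite{BKMZ} applied this idea to approximately sparse signals. In their simulations of the G-AMP algorithm, reconstruction often failed when the chain was long. Their data suggested that the block size must be roughly proportional to the number of blocks, as if each block stopped the wave with probability inversely proportional to its size. They left these finite-size effects for later study.

Here we determine how far this behavior can be improved with the same matrices. Logarithmic blocks suffice. They are also necessary for decoders that use the matrix through a limited number of products, because a long signal contains short atypical stretches that pin the wave.

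\subsection{Definitions}

The signal $x=(x_1,\dots,x_L)$ has $L$ blocks $x_q\in\R^n$, with $n$ even and $N=Ln$. Its components are iid with the known law
\begin{equation}
P=\rho\,\N(0,1)+(1-\rho)\,\N(0,\epsilon),\qquad 0<\rho,\epsilon<1 .
\end{equation}
The measurements come in groups
\begin{equation}
y_r=\sum_q\sqrt{J_{rq}}\,A_{rq}x_q ,
\end{equation}
where the $A_{rq}$ are independent $\alpha_rn\times n$ matrices with iid $\N(0,1)$ entries. We write $r\sim q$ when $J_{rq}>0$. The design has \emph{range} $W$ if each row and column of $J$ has between $1$ and $W$ nonzero entries, and these entries and the rates $\alpha_r$ lie in $[1/W,W]$.

The \emph{error} of an estimate in block $q$ is $\|\hat x_q-x_q\|^2/n$. A decoder \emph{makes $d$ products per block} if it knows $y$ and accesses each $A_{rq}$ only through at most $d$ products $A_{rq}v$ or $A_{rq}^T\omega$. The vectors, their order and the output are arbitrary measurable functions of what it has seen and of private randomness. No limit is placed on its other computations.

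Let $\M(\gamma)$ be the minimum mean-squared error (MSE) in estimating $X\sim P$ from $\sqrt\gamma X+Z$, with $Z\sim\N(0,1)$. The state evolution of \cite{BKMZ} is
\begin{equation}\label{SE}
E^{t+1}_q=\M\big(\hat m_q(E^t)\big),\qquad
\hat m_q(E)=\sum_r\frac{\alpha_rJ_{rq}}{\sum_pJ_{rp}E_p},\qquad E^0_q=\M(0).
\end{equation}
This map preserves the componentwise order, so $E^t$ decreases to a limit.

A \emph{chain} with kernel $J_0,\dots,J_w>0$, $w\ge1$, and rate $\alpha$ has $J_{rq}=J_{r-q}$ (zero outside the kernel) and $\alpha_r=\alpha$ for $1\le r\le L+w$. Its two ends act as seeds. The matrices of \cite{BKMZ} differ from a chain only at the ends. Let $E^{(L)}$ be the limit of (\ref{SE}) for the chain, and put $E_\infty(\alpha)=\sup_{L,q}E^{(L)}_q$. For $\alpha<1$ let $E_-(\alpha)$ be the smallest positive solution of $E=\M(\alpha/E)$. The threshold of the kernel is
\begin{equation}
\alpha_c=\sup\{\alpha<1:\ E_\infty(\alpha)>E_-(\alpha)\}.
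\end{equation}
We call it \emph{nondegenerate} if $0<\alpha_c<1$ and the function $g(\gamma)=\gamma\M(\gamma)$ has nonzero derivative at every solution of $g(\gamma)=\alpha_c$. The last condition says that $\alpha_c$ is not a spinodal value of the homogeneous system, such as $\alpha_s$ or $\alpha_{\rm BP}$ in \cite{BKMZ}. In the phase diagram of that paper, $E_-$ is the Bayes-optimal MSE above $\alpha_{\rm opt}$, and $\alpha_c$ approaches $\alpha_{\rm opt}$ for wide flat kernels \cite{Yedla}. Our proofs do not use these last two facts.

\subsection{Related works}

Seeding was introduced in \cite{KMSSZ} and analyzed rigorously, for $n\to\infty$ at fixed $L$, in \cite{DJM}. The closest finite-size result we know is the concentration bound for spatially coupled AMP of Rush, Hsieh and Venkataramanan \cite[Thm.~3]{RHV}. Its exponent shrinks at least geometrically with the iteration number. The wave needs order $L$ iterations, so this bound requires $n$ to be at least exponential in $L$. Li and Wei \cite{LiWei} follow AMP for polynomially many iterations, with homogeneous matrices. The chains considered here need a number of sequential steps that is exponential in $n$.

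For coupled LDPC codes on the erasure channel, Olmos and Urbanke \cite{OU} derived a scaling law from an Ornstein--Uhlenbeck model of the decoding process. It predicts the same kind of dependence on length, block size and gap as we prove here.

Optimality of Bayes AMP among first-order methods is known for homogeneous matrices and a fixed number of iterations \cite{CMW,MW}. Lower bounds for arbitrary adaptive matrix--vector products were developed for principal component analysis in \cite{SER}. We use the Gaussian conditioning technique of \cite{Bolthausen,BM}, with orthogonalized queries as in \cite{MW,SER}. Our decoder combines two known devices: keeping all past messages \cite{Takeuchi}, and reserving some measurements for cross-validation \cite{Ward}.

\subsection{Our Contribution}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend on $\rho,\epsilon,W$, on the fixed error floors $e_0,e_1$ below and, for chains, on the kernel. They never depend on $n$, $L$ or $\delta$.

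Our first result applies to every design of bounded range, including those of \cite{BKMZ}.

\begin{theorem}\label{th1}
Fix $0<e_0<\M(0)$. Given a design of range $W$ and $0<\delta<1$, let $E^*$ be the limit of
\begin{equation}\label{SEd}
E^{t+1}_q=\max\big\{e_0,\ \M\big((1-\delta)\hat m_q(E^t)\big)\big\},\qquad E^0_q=\M(0).
\end{equation}
If $n\ge C\delta^{-3}$, then with probability at least $1-Le^{-c\delta^2n}$ the decoder of Sec.~\ref{dec} has error at most $E^*_q$ in every block $q$. It makes at most $C/\delta$ products per block and $CLn^2/\delta$ elementary real operations.
\end{theorem}

At fixed $\delta$ one can thus take $n$ of order $\log L$, and the running time is then $O(N\log N)$. Our second result shows that the exponent $\delta^2n$ has the right order.

\begin{theorem}\label{th2}
Consider a chain with a nondegenerate threshold, at rate $\alpha=\alpha_c+\delta$ with $0<\delta\le c$.

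(i) If $n\ge C\delta^{-3}$ and $C\le L\le e^{c\delta^2n}$, a decoder making $C/\delta$ products per block has error at most $E_-(\alpha_c)$ in all blocks, with probability at least $1-e^{-c\delta^2n}$.

(ii) Suppose $\delta^2n\ge\log n$. Take any decoder making at most $\delta n/\log n$ products per block, and any block at distance at least $e^{C\delta^2n}$ from both ends. With probability at least $1-e^{-\delta^2n}$ the error in this block is at least $E_-(\alpha_c)+c$. This remains true for any choice of seeds at the ends, with distances measured from the seeds.
\end{theorem}

The decoder in (i) belongs to the class in (ii). Hence, for $n\ge C\delta^{-3}$, the best decoder of this class carries the wave over $\exp\Theta(\delta^2n)$ blocks. Our decoder is not the literal G-AMP recursion, a point to which we return in Sec.~\ref{disc}.

\section{State evolution at finite block size}\label{core}

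Both theorems rest on one estimate, Proposition~\ref{main}. It compares an arbitrary decoder with one step of (\ref{SE}), evaluated at the decoder's actual current errors. The accuracy of the comparison in a block does not depend on how long the decoder has worked elsewhere.

\subsection{The scalar channel}

For the lower bound we let block $q$ have the prior $P_{\theta_q}$, where $P_\theta=P*\N(0,\theta)$ and $0\le\theta\le1$. We write $\M_\theta$ for its MSE function and abbreviate $\M_{\theta_q}$ to $\M_q$. Let $f(\gamma,h)$ be the mean of
\[
\pi_{\gamma,h}(dx)\propto e^{hx-\gamma x^2/2}P_\theta(dx).
\]
We apply $f$ to vectors componentwise. Fix a constant $G$, on which $c,C$ may depend, and let $0\le\gamma\le G$.

The law $\pi_{\gamma,h}$ is a mixture of $\N(v_1h,v_1)$ and $\N(v_2h,v_2)$, with $1/v_1=\gamma+1/(1+\theta)$ and $1/v_2=\gamma+1/(\epsilon+\theta)$. The log-odds of the first component equal $(v_1-v_2)h^2/2$ plus a smooth function of $(\gamma,\theta)$. Thus the second component has weight at most $Ce^{-ch^2}$. Since $\partial_hf$ is the variance of $\pi_{\gamma,h}$, we get
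\begin{equation}\label{lip}
f(\gamma,0)=0,\qquad c\le v_2\le\partial_hf\le C,\qquad|\partial_\gamma f|\le C|h| .
\end{equation}
The bound on $\partial_hf$ holds for all $h$, so $\pi_{\gamma,h}$ is sub-Gaussian about its mean with a uniform constant. It is also the law of $s+\sqrt{v_2}\,Z$, with $Z$ standard Gaussian and $s$ independent and uniformly sub-Gaussian about its mean.

The derivative of the MSE is minus the mean square of the posterior variance \cite{GWSV}, so
\begin{equation}\label{slope}
c\le-\M_\theta'(\gamma)\le C .
\end{equation}
Finally, let $I(t)$ be the Fisher information of $P*\N(0,t)$. The standard relations $\M_\theta(1/t)=t-t^2I(t+\theta)$, $I'\le-I^2$ and $I(t)\ge1/(1+t)$ give
\begin{equation}\label{harder}
\M_\theta(\gamma)\ge\M(\gamma)+c\,\theta\qquad(1/G\le\gamma\le G).
\end{equation}

\subsection{What a product reveals}\label{reveal}

Splitting every block into two halves does not change (\ref{SE}), and changes $n$, $L$ and $W$ by factors of two. We may therefore assume that every measurement group involves at least two blocks.

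We also make the products more informative. A \emph{right query} $(q,v)$ returns $A_{rq}v$ for all $r\sim q$, and concerns block $q$. A \emph{left query} $(r,\omega)$ returns $A_{rq}^T\omega$ for all $q\sim r$, and concerns all these blocks. After multiplying $d$ by a constant, at most $d$ queries concern any block. Time is counted in queries.

At a given time, let $V_q$ be the span of the right queries in block $q$, and $U_r$ the span of the left queries in group $r$. By linearity we take each new query to be a unit vector orthogonal to the corresponding span. Let $S_q$ be the span of $V_q$ and of the answers $A_{rq}^T\omega$ received so far. We write $\Pi_S$ for the orthogonal projection on $S$, and $\Pi_S^\perp=\mathrm{Id}-\Pi_S$. In this section \emph{the decoder may also know $\|x_q\|$ and $\Pi_{S_q}x_q$} for all $q$. Define
\[
e_q=\frac{\|\Pi^\perp_{V_q}x_q\|^2}{n},\qquad
u_r=\big(\sqrt{J_{rq}}\,\Pi^\perp_{V_q}x_q\big)_{q\sim r},\qquad
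b_r=\frac{\Pi^\perp_{U_r}A_ru_r}{\|u_r\|^2},
\]
where $A_r=(A_{rq})_{q\sim r}$. Put $\mathcal V_r=\bigoplus_{q\sim r}V_q$, and note that
\begin{equation}\label{Au}
A_ru_r=y_r-\sum_{q\sim r}\sqrt{J_{rq}}\,A_{rq}\Pi_{V_q}x_q .
\end{equation}

Condition on $x$ and on the past. Then $A_r$ is known on $\mathcal V_r\oplus\R u_r$, and $A_r^T$ is known on $U_r$. The remaining parts $\Pi^\perp_{U_r}A_r\Pi^\perp_{\mathcal V_r\oplus\R u_r}$ are independent standard Gaussian matrices on their subspaces. This follows by induction, since each query is determined by $x$ and the past, and orthogonal projections of a Gaussian matrix are independent. It has two consequences.

\emph{Right queries.} Suppose the query changes $u_r$ into $u_r'$. As $\ip{u_r'}{u_r}=\|u'_r\|^2$, the vector $u_r'/\|u_r'\|^2-u_r/\|u_r\|^2$ is orthogonal to $u_r$ and to the old $\mathcal V_r$. Its squared norm is $\Delta=\|u_r'\|^{-2}-\|u_r\|^{-2}$. Hence
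\begin{equation}\label{right}
b_r\ \longrightarrow\ b_r+\sqrt\Delta\;\Pi^\perp_{U_r}\zeta ,
\end{equation}
with $\zeta$ a fresh standard Gaussian vector. The initial $b_r$ arises in the same way from $0$, with $\Delta=\|u_r\|^{-2}$.

\emph{Left queries.} Put $\beta=\ip{\omega}{b_r}$. The query replaces $b_r$ by $b_r-\beta\omega$. The projection of the answer on $\mathcal V_r$ was already known, and the rest is
\begin{equation}\label{left}
\Pi^\perp_{V_q}A_{rq}^T\omega=\Pi^\perp_{V_q}o_q,\qquad
o_q=\beta_q\,x_q+(\Pi^\perp_{u_r}\xi)_q,\qquad\beta_q=\sqrt{J_{rq}}\,\beta .
\end{equation}
Here $\xi$ is a fresh standard Gaussian vector, whose components in $\mathcal V_r\oplus\R u_r$ are auxiliary randomness.

Thus $o_q$ is almost an observation of $x_q$ in white noise. Summing over the past left queries that concern $q$, we set
\[
\gamma_q=\sum\beta_q^2,\qquad h_q=\sum\beta_qo_q,\qquad\bar x_q=f(\gamma_q,h_q),\qquad S_q^+=S_q+\R\bar x_q .
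\]
By (\ref{left}), $h_q\in S_q$. Fix $e_1>0$, and let $\tau$ be the first time at which some $e_p$ lies outside $[e_1,3]$.

\begin{proposition}\label{main}
Let $0<\eta\le1$, $\eta^2n\ge C\log n$ and $\eta n\ge Cd\log n$. For each block $q$ the following hold with probability at least $1-e^{-c\eta^2n}$.
\begin{itemize}
\item[(a)] At all times before $\tau$, $\gamma_q\le\hat m_q(e)+\eta$. If $b_r=0$ for all $r\sim q$, then also $\gamma_q\ge\hat m_q(e)-\eta$.
\item[(b)] At all times up to and including $\tau$, $\big|\,\|x_q-\bar x_q\|^2-n\M_q(\gamma_q)\big|\le\eta n$.
\item[(c)] At all times up to and including $\tau$, $\|\Pi_{S_q^+}(x_q-\bar x_q)\|^2\le\eta n$.
\end{itemize}
\end{proposition}

We will use (b) and (c) through the orthogonal decomposition
$ne_q=\|\Pi^\perp_{S_q^+}(x_q-\bar x_q)\|^2+\|\Pi_{S_q^+}\Pi^\perp_{V_q}x_q\|^2$, which gives
\begin{equation}\label{sandwich}
\M_q(\gamma_q)-2\eta\ \le\ e_q\ \le\ \M_q(\gamma_q)+3\eta+\frac2n\|\Pi^\perp_{V_q}\bar x_q\|^2 .
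\end{equation}

\subsection{Exact inner products carry little information}

The next lemma is behind (c). It uses approximate sparsity: the Gaussian smoothing by $\epsilon$ limits what an exact real number can reveal.

\begin{lemma}\label{one}
Let $X\sim P_\theta^{\otimes n}$ and $1\le d\le n-2$. An observer learns $\|X\|^2$ and then plays $d$ adaptive rounds. In round $j$ it chooses $\beta_j$ and sees $o_j=\beta_jX+\xi_j$; it then chooses $v_j$ and sees $\ip{v_j}{X}$. Suppose $\sum\beta_j^2\le G$. Suppose also that, given $X$ and the past, $\xi_j$ has a density at most $G$ times the standard Gaussian density $\varphi$. Let $S$ be the span of the $v_j$, and $\bar X=f(\sum\beta_j^2,\sum\beta_jo_j)$. Then for all $\lambda>0$,
\[
\Pr\big(\|X\|^2\le3n,\ \|\Pi_S(X-\bar X)\|^2\ge\lambda\big)\le(Cn)^{d+1}e^{-c\lambda}.
\]
\end{lemma}

\begin{IEEEproof}
Fix the private randomness of the observer. At the price of a factor $G^d$ we may take the $\xi_j$ standard Gaussian. Enlarging $S$ if needed, we may take the $v_j$ orthonormal. Write $a_0=\|X\|^2$ and $a_j=\ip{v_j}{X}$.

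For fixed vectors $v_j$, let $\sigma_a$ be the uniform measure on the sphere defined by the values $a=(a_0,\dots,a_d)$, normalized so that Lebesgue measure equals $\int\sigma_a\,da$. If $p$ is the density of $X$, the joint law of $(X,a,o)$ is
\[
p(X)\prod_j\varphi(o_j-\beta_jX)\ \sigma_a(dX)\,da\,do ,
\]
where $\beta_j$ and $v_j$ are the functions of the preceding data chosen by the observer. This follows by induction: a noisy observation contributes its factor $\varphi$, and an inner product slices the current sphere.

Integrating over $X$, the density of $(a,o)$ is $Z(a,o)D(a,o)$. Here $Z(a,o)=\int p(X)\prod_j\varphi(o_j-\beta_jX)\,dX$. The factor $D(a,o)$ is the density at $a$ of $(\|X'\|^2,\ip{v_1}{X'},\dots,\ip{v_d}{X'})$, where the $v_j$ are frozen and $X'$ has the product law $\bigotimes_i\pi_{\gamma,h_i}$, with $\gamma=\sum\beta_j^2$ and $h=\sum\beta_jo_j$. For each fixed $a$, integrating over $o_d,\dots,o_1$ in turn gives $\int Z(a,o)\,do=1$.

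Write $X'=s+\varsigma Z'$, where $Z'$ is standard Gaussian, $c\le\varsigma\le C$, and $s$ is an independent sub-Gaussian vector with mean $\bar X$. Given $s$ and $\Pi_SX'$, the variable $\|\Pi_S^\perp X'\|^2/\varsigma^2$ is noncentral chi-square with at least two degrees of freedom, so its density is at most $1/2$. With $z=\sum_{j\ge1}a_jv_j$ we obtain
\[
D(a,o)\le C^{d}\,\Ex_s\,e^{-\|z-\Pi_Ss\|^2/(2\varsigma^2)}\le C^{d}e^{-c\|z-\Pi_S\bar X\|^2}.
\]
The last step uses the sub-Gaussian tail of $s-\bar X$ in the direction of $z-\Pi_S\bar X$. On the event of the lemma, $D\le C^de^{-c\lambda}$ and $a$ lies in a box of volume at most $(Cn)^{d+1}$. Integration finishes the proof.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{main}}

\emph{Part (a).} Let $\Gamma_r$ be the sum of $\beta^2$ over the left queries in group $r$, so that $\gamma_q=\sum_rJ_{rq}\Gamma_r$. The quantity $Q_r=\Gamma_r+\|b_r\|^2$ is unchanged by left queries. In a step (\ref{right}) it changes by
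\[
2\sqrt\Delta\,\ip{b_r}{\zeta}+\Delta\|\Pi^\perp_{U_r}\zeta\|^2 ,
\]
which has conditional mean $(\alpha_rn-\dim U_r)\Delta$. Given $x$, both $\Delta$ and the occurrence of $\tau$ are determined before the answer is drawn. Before $\tau$ the $\Delta$'s sum to $\|u_r\|^{-2}\le C/n$. The conditional means therefore sum to $\alpha_r/\sum_pJ_{rp}e_p+O(d/n)$.

Stop the martingale of centered increments just before $\tau$, or when its absolute value first exceeds $c\eta$. Until then $\|b_r\|^2\le Q_r\le C$. For $|t|\le cn$, the conditional log-moment generating function of a centered increment is at most
\[
Ct^2(\Delta\|b_r\|^2+n\Delta^2)\le Ct^2\Delta .
\]
These bounds sum to $Ct^2/n$. By the maximal inequality for the exponential supermartingale, the level $c\eta$ is exceeded with probability at most $2e^{-c'\eta^2n}$. Otherwise $|\sum_rJ_{rq}Q_r-\hat m_q(e)|\le\eta$. Since $\Gamma_r\le Q_r$, with equality if $b_r=0$, this proves (a).

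In particular $\gamma_q\le G$ for a constant $G$. In the rest of the proof we halt the process just before any query that would violate this bound.

\emph{Part (b).} Let $B$ be a Brownian motion in $\R^n$ independent of $x$. Each $\beta_q$ is determined before its $\xi$ is drawn. By the strong Markov property we can realize the vectors $\beta_q\xi_q$ as successive increments of $B$ over times $\beta_q^2$. With $\hat u=u_r/\|u_r\|$, (\ref{left}) gives
\[
h_q=\gamma_qx_q+B(\gamma_q)-R,\qquad R=\sum\beta_q\ip{\xi}{\hat u}\,\hat u_q .
\]
The increments of $R$ have the form $Za$, with $Z$ a fresh standard Gaussian scalar, $a$ predictable and $\sum\|a\|^2\le G$. As in \cite{Pinelis}, the function $\phi(t)=\cosh(\lambda\|R+ta\|)$ satisfies $\phi''\le\lambda^2\|a\|^2\phi$, so $\Ex\phi(Z)\le e^{\lambda^2\|a\|^2/2}\phi(0)$. The maximal inequality gives $\sup\|R\|\le c\eta\sqrt n$, except with probability $2e^{-c'\eta^2n}$.

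For fixed $\gamma$, the quantity $\|x_q-f(\gamma,\gamma x_q+B(\gamma))\|^2$ is a sum of $n$ iid sub-exponential variables of mean $\M_q(\gamma)$. Apply Bernstein's inequality, with tolerance $\eta n/2$, on a grid of mesh $1/n$ in $[0,G]$. Except with probability $Cne^{-cn}$, we also have $\|x_q\|+\sup_{[0,G]}\|B\|\le C\sqrt n$, and $B$ moves by at most $C$ within each cell of the grid. By (\ref{lip}), $\bar x_q$ is then within $C+C\|R\|$ of the estimate at the nearest grid point. Together with (\ref{slope}) this proves (b). The condition $\eta^2n\ge C\log n$ absorbs the polynomial factors.

\emph{Part (c).} Consider an observer who knows all blocks except $x_q$, learns $\|x_q\|$, receives the vectors $o_q$, and asks for the inner product of $x_q$ with each new vector of $S_q$. We check that it can simulate the entire process.

It knows every $e_p$ and $\|u_r\|$, so it can draw $y$, detect $\tau$, and compute $b_r$ from (\ref{Au}). For a right query $v$, the part of $A_rv$ in $U_r$ is known from earlier answers. The other part is $\ip{v}{u_r}b_r$ plus isotropic Gaussian noise on $U_r^\perp$ of variance $1-\ip{v}{\hat u}^2$, and the observer knows these coefficients.

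For a left query that concerns $q$, it first receives $o_q$. The other components of $\Pi^\perp_{u_r}\xi$ are then standard Gaussian, conditioned on the whole vector being orthogonal to $u_r$. This condition involves $x_q$ only through
\[
\ip{o_q-\beta_qx_q}{\Pi^\perp_{V_q}x_q}=\ip{\Pi^\perp_{V_q}o_q}{x_q}-\beta_qne_q ,
\]
which the observer knows. The remaining left queries do not involve $x_q$.

The noise in $o_q$ has covariance $\mathrm{Id}-\hat u_q\hat u_q^T$. Before $\tau$ we have $1-\|\hat u_q\|^2\ge c$, because the group involves a second block. The noise density is therefore at most $C\varphi$.

For each $j\le d$, run the simulation until the $j$th query that concerns $q$, or until $\tau$ or the end of the process if these come first. Then ask for $\ip{\bar x_q}{x_q}$. After padding with idle rounds, Lemma~\ref{one} applies with $d+1$ rounds and $\lambda=\eta n$. If $\|x_q\|^2>3n$, then $\tau=0$ and (c) is trivial. So (c) fails with probability at most $d\,(Cn)^{d+2}e^{-c\eta n}\le e^{-c'\eta n}$. \hfill$\blacksquare$

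\section{Reconstruction with logarithmic blocks}\label{dec}

The ideal field $h_q$ lies in the subspace $S_q$, which the decoder knows. G-AMP forms such a field from past estimates and back-projections, with prescribed coefficients. We instead fit the coefficients afresh in each block, using a few reserved measurements. This keeps errors in the coefficients from accumulating along the chain.

\subsection{The algorithm}

Split the blocks as in Sec.~\ref{reveal}. Put $e_1=\frac12\M(1+4W^2/e_0)$ and $\eta=c_0\delta$, where $c_0$ is a small constant chosen last. For each block $q$ choose a group $r\sim q$ and reserve $k=\lceil\eta n\rceil$ of its rows, using disjoint rows for different blocks. Let $A'$ be these rows of $A_r$ and $y'$ their measurements, and set
\[
\tilde x_q=\frac{(A'^Ty')_q}{k\sqrt{J_{rq}}}.
\]
From now on $A_r$ and $y_r$ refer to the unreserved rows.

Start with $V_q=\{0\}$, make the left query $y_r$ in every group, and put all blocks in a queue. While the queue is nonempty, remove a block $q$ and visit it as follows.
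\begin{enumerate}
\item Compute $\tilde e_p=\max\{e_1,\ \M(0)-\|\Pi_{V_p}\tilde x_p\|^2/n\}$ for the blocks $p$ sharing a group with $q$. If $\tilde e_q\le e_0/2$, end the visit. Otherwise set $\tilde\gamma=\hat m_q(\tilde e)$.
\item Starting from $h=0$, perform $\lceil C\log(1/\eta)\rceil$ steps $h\leftarrow h-c\,\Pi_{S_q}\big(f(\tilde\gamma,h)-\tilde x_q\big)$. Set $a=f(\tilde\gamma,h)$.
\item If $\|\Pi^\perp_{V_q}a\|<C_0\sqrt{\eta n}$, end the visit. Otherwise \emph{accept} the unit vector $v$ along $\Pi^\perp_{V_q}a$. Make the right query $(q,v)$, and then the left queries $(r,A_{rq}v)$ for $r\sim q$. Add to the queue all blocks sharing a group with $q$, including $q$.
\end{enumerate}
Here $C_0$ is a large constant. The algorithm also stops if some block has accepted at least $3/\eta$ vectors. The output is $\hat x_q=\Pi_{V_q}\tilde x_q$.

Thus $d\le C/\eta$, and each block is visited $O(d)$ times. With orthonormal bases of the subspaces maintained, a visit costs $O(n^2+nd\log(1/\eta))=O(n^2)$ operations. This gives the complexity stated in Theorem~\ref{th1}.

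\subsection{Proof of Theorem \ref{th1}}

\emph{The reserved rows.} Let $u=(\sqrt{J_{rp}}x_p)_{p\sim r}$. Conditioning on $x$ and $y'=A'u$ gives
\[
\tilde x_q=\chi\,x_q+\Big(\frac{\chi\|u\|^2}{kJ_{rq}}\Big)^{1/2}\xi',\qquad
\xi'\sim\N\Big(0,\ \mathrm{Id}-\frac{J_{rq}\,x_qx_q^T}{\|u\|^2}\Big),
\]
where $k\chi$ is an independent chi-square variable with $k$ degrees of freedom. Given $x$, these variables are independent for different blocks, and independent of the unreserved rows.

The algorithm uses $\tilde x_q$ only through $\Pi_{S_q}\tilde x_q$. The successive coordinates of this projection have conditional laws that depend on $x$ only through the block norms and $\Pi_{S_q}x_q$. A decoder of Sec.~\ref{reveal} can therefore simulate them. So Proposition~\ref{main} applies to the unreserved design; its conditions follow from $n\ge C\eta^{-3}$. Reserving the rows changes $\hat m_q$ by a factor $1-O(\eta)$.

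Given $x$, reveal $\xi'$ first along $x_q$ and then along each new direction of $S_q+\R x_q$. This shows that $\|\Pi_{S_q}\xi'\|^2$ is dominated by a chi-square variable with $d+1\le\eta^2n/2$ degrees of freedom. Hence $\|\Pi_{S_q}\xi'\|^2\le\eta^2n$ and $|\chi-1|\le\sqrt\eta$, except with probability $Ce^{-c\eta^2n}$.

We work on the event that these bounds and Proposition~\ref{main} hold in all blocks. It has probability at least $1-Le^{-c\delta^2n}$. Part (b) at time zero gives $\|x_q\|^2/n=\M(0)+O(\eta)$. Thus $\tau>0$, and at all times
\begin{equation}\label{cv}
\|\Pi_{S_q}(\tilde x_q-x_q)\|\le C\sqrt{\eta n}.
\end{equation}

\emph{One visit.} Consider a visit that starts before $\tau$. By (\ref{Au}) and the choice of left queries, $A_ru_r\in U_r$, so every $b_r$ vanishes. Part (a) and (\ref{cv}) give
\begin{equation}\label{gam}
|\gamma_q-\hat m_q(e)|\le C\eta,\qquad|\tilde e_p-e_p|\le C\sqrt\eta,\qquad|\tilde\gamma-\gamma_q|\le C\sqrt\eta .
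\end{equation}
Put $a'=f(\tilde\gamma,h_q)$. By (\ref{lip}) and (b), $\|h_q\|\le C\|\bar x_q\|\le C\sqrt n$, and so $\|a'-\bar x_q\|\le C\sqrt{\eta n}$.

By (\ref{lip}), step 2 is gradient descent on $S_q$ for a convex function whose Hessian lies between $c$ and $C$. The initial gradient has norm at most $C\sqrt n$, so the step ends with $\|\Pi_{S_q}(a-\tilde x_q)\|\le\sqrt{\eta n}$. Combining this with (\ref{cv}) and (c), we get $\|\Pi_{S_q}(a-a')\|\le C\sqrt{\eta n}$. Since $h-h_q\in S_q$,
\[
c\|h-h_q\|^2\le\ip{h-h_q}{a-a'}\le C\sqrt{\eta n}\,\|h-h_q\| .
\]
Using (\ref{lip}) once more, we conclude that
\begin{equation}\label{close}
\|a-\bar x_q\|\le C\sqrt{\eta n},
\end{equation}
with a constant independent of $C_0$.

Suppose $v$ is accepted. The block passed step 1, so $e_q\ge e_0/4$, and (a) gives $\gamma_q\le1+4W^2/e_0$. The right query changes neither $\gamma_q$ nor $\bar x_q$. By (\ref{sandwich}) it leaves $e_q\ge2e_1-2\eta\ge e_1$. Therefore $\tau$ is never reached. Moreover, (c) just after this query and (\ref{close}) give
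\[
\ip{v}{x_q}\ge\ip{v}{a}-C\sqrt{\eta n}\ge\sqrt{\eta n}
\]
if $C_0$ is large enough. Each acceptance thus lowers $e_q$ by at least $\eta$. No block accepts $3/\eta$ vectors, and the algorithm ends with an empty queue.

\emph{The final state.} Neither $e_q$ nor $\hat m_q(e)$ changes after the last visit to $q$. By (\ref{cv}) the output error is at most $e_q+C\eta$. If the last visit ended in step 1, this is at most $e_0$. If it ended in step 3, then $\|\Pi^\perp_{V_q}\bar x_q\|^2\le C\eta n$ by (\ref{close}). In that case (\ref{sandwich}) and (\ref{gam}) bound the output error by $\M(\hat m_q(e))+C\eta$. As $c\le\hat m_q(e)\le C$, (\ref{slope}) shows that for small $c_0$, in both cases,
\begin{equation}\label{sub}
e_q\le\frac{\|\hat x_q-x_q\|^2}{n}\le\max\big\{e_0,\ \M\big((1-\delta)\hat m_q(e)\big)\big\}.
\end{equation}
In particular $e\le E^0$. Induction in (\ref{SEd}) gives $e\le E^t$ for every $t$. The right side of (\ref{sub}) is then at most $E^{t+1}_q$ for every $t$, hence at most $E_q^*$. \hfill$\blacksquare$

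\section{Pinning of the reconstruction wave}

\subsection{Barriers}

A profile that state evolution pushes strictly upward is a barrier for every decoder making few products.

\begin{proposition}\label{barrier}
Consider a design of range $W$ with block priors $P_{\theta_q}$, and a decoder making $d\ge1$ products per block. Suppose that for every $q$,
\[
E_q\ge e_1,\qquad\M_q(\hat m_q(E))\ge E_q+\eta_q,\qquad\eta_q^2n\ge C\log n,\qquad\eta_qn\ge Cd\log n .
\]
Then with probability at least $1-\sum_qe^{-c\eta_q^2n}$ the error is at least $E_q$ in every block.
\end{proposition}

\begin{IEEEproof}
Treat the outputs as final right queries, so that it suffices to show $e\ge E$ at all times. Apply Proposition~\ref{main} in block $q$ with $\eta=c\eta_q$. By (\ref{sandwich}), $e\ge E$ initially. Suppose $e\ge E$ up to a right query in block $q$. Then $\gamma_q\le\hat m_q(E)+\eta$ by (a), and the query does not change $\gamma_q$. By (\ref{sandwich}) and (\ref{slope}), it leaves $e_q\ge\M_q(\hat m_q(E))-C\eta\ge E_q$.
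\end{IEEEproof}

\subsection{Stationary profiles}

From now on we consider chains. We extend profiles by zero outside the chain, so that $\hat m_q$ is given by a translation-invariant formula.

\begin{lemma}\label{floor}
For $\bar\alpha<1$ there are $e_0>0$ and $L_0$ such that $E^{(L)}_q\ge e_0$ whenever $\alpha\le\bar\alpha$, $L\ge L_0$ and $1\le q\le L$.
\end{lemma}

\begin{IEEEproof}
For $L\ge2K$, define on $\mathbb Z$ the profile $E_q=b\exp\{-\nu\,\mathrm{dist}(q,[K,L+1-K])^2\}$. For each $q$ there is a $t$ such that $E_p\ge E_qe^{t(p-q)-\nu w^2}$ when $|p-q|\le w$. Hence
\[
E_q\hat m_q(E)=\alpha\sum_j\frac{J_jE_q}{\sum_iJ_iE_{q+j-i}}
\le\alpha e^{\nu w^2}\sum_j\frac{J_je^{-tj}}{\sum_iJ_ie^{-ti}}=\alpha e^{\nu w^2}.
\]
Now set $E=0$ outside $[1,L]$. Every affected denominator contains $E_1$ or $E_L$, and loses at most a fraction $Ce^{-\nu K}$ of its value. Taking $\nu$ small and then $K$ large, we get $E_q\hat m_q(E)\le a<1$.

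The posterior variance is at least $1/(\gamma+1/\epsilon)$, hence so is $\M(\gamma)$. With $b=(1-a)\epsilon$ it follows that $\M(\hat m_q(E))\ge E_q$. All iterates of (\ref{SE}) therefore stay above $E$, and $E_q\ge be^{-\nu K^2}$.
\end{IEEEproof}

Fix a rate $\alpha'$ near $\alpha_c$. By monotonicity, $E^{(L)}_q\le E^{(L+1)}_q$ and $E^{(L)}_q\le E^{(L+1)}_{q+1}$. Therefore
\[
\Phi_q=\lim_{L\to\infty}E^{(L)}_q\qquad(q\ge1)
\]
is a nondecreasing fixed point on the half-line, with $\Phi_q\ge e_0$. It tends to $E_\infty(\alpha')$, which must solve $E=\M(\alpha'/E)$. It is in fact strictly increasing: $\Phi_1>\Phi_0=0$, and $\Phi_q>\Phi_{q-1}$ implies $\hat m_{q+1}(\Phi)<\hat m_q(\Phi)$.

Put $\kappa(\gamma)=-\gamma\M'(\gamma)/\M(\gamma)=1-\gamma g'(\gamma)/g(\gamma)$. State evolution damps relative perturbations in the blocks where $\kappa<1$. The next lemma says that this covers all but a bounded number of blocks.

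\begin{lemma}\label{soft}
If the threshold is nondegenerate, there are $\mu>0$ and $K$ such that, whenever $|\alpha'-\alpha_c|\le\mu/2$, we have $\kappa(\hat m_q(\Phi))\le1-2\mu$ for all but $K$ values of $q$.
\end{lemma}

\begin{IEEEproof}
The function $g$ tends to $0$ at zero and to $1$ at infinity. By nondegeneracy and compactness we can choose $\mu<\min(\alpha_c,1-\alpha_c)$ so that $|g-\alpha_c|\le\mu$ implies $|\kappa-1|\ge2\mu$.

Fix a large $R$ and a small $\zeta$. As $\Phi$ is monotone and bounded, for all but $O(R/\zeta)$ values of $q$ we have $q>R$ and $\Phi$ varies by at most $\zeta$ on $[q-R,q+R]$. For such $q$,
\[
g(\hat m_q(\Phi))=\Phi_q\hat m_q(\Phi)=\alpha'+O(\zeta).
\]
It remains to exclude $\kappa(\hat m_q(\Phi))\ge1+2\mu$.

Let $I=[q-R+w,\,q+R-w-1]$ and $p\in I$. At any profile whose relevant entries are within $\zeta$ of $\Phi_q$,
\[
\frac{\partial\,\M(\hat m_p(E))}{\partial E_{p+j}}=(1+O(\zeta))\,\kappa(\hat m_q(\Phi))\,k_j,\qquad
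k_j=\frac{\sum_iJ_iJ_{i-j}}{(\sum_iJ_i)^2}.
\]
Here $k$ is a symmetric probability distribution on $[-w,w]$. In the case to be excluded, the mean value theorem shows that the positive differences $D_p=\Phi_{p+1}-\Phi_p$ satisfy
\[
D_p\ge(1+\mu)\sum_{p'\in I}k_{p'-p}D_{p'}\qquad(p\in I).
\]
Pairing with the Perron vector, the largest eigenvalue of $(k_{p'-p})_{p,p'\in I}$ is at most $1/(1+\mu)$. Testing on the constant vector shows that it is at least $1-w/|I|$. This is a contradiction for large $R$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th2}}

For (i), apply Theorem~\ref{th1} with $\delta/2$ in place of $\delta$ and with the floor of Lemma~\ref{floor}, which is then inactive. The reduced rate $(1-\delta/2)\alpha$ exceeds $\alpha_c$, and $E_-$ is nonincreasing. Hence $E^*_q\le E_-(\alpha_c)$ in every block.

For (ii), we build a barrier that needs a slightly harder prior in a bounded number of blocks. We then show that planting these blocks at random positions barely changes the law of the signal.

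\emph{A nearly stationary profile.} Choose $\alpha'\in[\alpha_c-\delta,\alpha_c]$ with $E_+:=E_\infty(\alpha')>E_-(\alpha')$. By nondegeneracy, the homogeneous fixed points depend continuously on the rate near $\alpha_c$ and stay separated. Thus $E_+\ge E_-(\alpha_c)+c$ for small $\delta$.

Round each $\Phi_q$, $q\ge1$, up to the grid $E_+,E_+-\delta,E_+-2\delta,\dots$. The rounded profile is eventually equal to $E_+$. In each finite constant run longer than $2w$, keep only the first $w$ and the last $w$ blocks. This preserves the values within distance $w$ of every retained block, and the profile now reaches $E_+$ within $T=\lceil C/\delta\rceil$ blocks. Do the same at the right end of the chain, using the reversed kernel, which has the same $E_\infty$.

On any interval $I$ of length at least $4T$, we can join these two shoulders by a plateau of height $E_+$. Call the resulting profile $\Psi$. At the true rate $\alpha$, each block of $I$ has a number $\gamma_q^0\in[c,C]$, inherited from a half-line profile, such that
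\begin{equation}\label{near}
\Psi_q=\M(\gamma^0_q)+O(\delta),\qquad\hat m_q(\Psi)=\gamma_q^0+O(\delta).
\end{equation}
By Lemma~\ref{soft}, $\kappa(\gamma^0_q)\le1-2\mu$ outside a set $\mathcal K$ of at most $2K+2$ blocks, in which we include both ends of $I$. These blocks lie in the shoulders, at fixed distances from the ends.

\emph{The barrier.} Choose $\nu>0$ with $(1-\mu)e^{\nu w}\le1-\mu/2$. For a small constant $s_0$ and a large constant $C_1$, define
\[
E_q=\Psi_qe^{-s_q},\qquad s_q=\min\big\{s_0,\ C_1\delta\,e^{\nu\,\mathrm{dist}(q,\mathcal K)}\big\}.
\]
Since $s_p\le e^{\nu w}s_q$ for $|p-q|\le w$, (\ref{near}) gives $\hat m_q(E)\le\gamma_q^0\exp(e^{\nu w}s_q+C\delta)$. If $q\notin\mathcal K$, and $s_0$ and $\delta$ are small, then $\kappa\le1-\mu$ between $\gamma^0_q$ and this upper bound. Hence, for large $C_1$,
\[
\log\frac{\M(\hat m_q(E))}{E_q}\ge s_q-(1-\mu)e^{\nu w}s_q-C\delta\ge\frac{\mu s_q}{4}.
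\]
If $q\in\mathcal K$, then $s_q=C_1\delta$ and $\M(\hat m_q(E))\ge E_q-CC_1\delta$. Give these blocks the prior $P_\theta$ with $\theta=C_2\delta$, and leave the other priors unchanged. By (\ref{harder}), for large $C_2$ we have
\[
\M_q(\hat m_q(E))\ge E_q+c\,s_q\qquad\text{for all }q\in I,
\]
with $c$ independent of $C_1$.

Give the decoder all $x_p$ and $A_{rp}$ with $p\notin I$. It then faces a chain on $I$, whatever the seeds outside may be. For large $C_1$, the assumptions of (ii) imply those of Proposition~\ref{barrier}, with $\eta_q=cs_q$ and $e_1=e_0/2$. At most $C\log(1/\delta)\le n$ blocks have $s_q<s_0$. So the error is at least $E_q$ throughout $I$, except with probability
\begin{equation}\label{fail}
n\,e^{-cC_1^2\delta^2n}+|I|\,e^{-cs_0^2n}.
\end{equation}
On the plateau, $E_q\ge E_+e^{-s_0}\ge E_-(\alpha_c)+c$ for small $s_0$.

\emph{Removing the planted blocks.} Let $q_0$ be the block in the statement, and put $\ell=\lceil e^{C_3\delta^2n}\rceil$. Draw $i,j$ independently and uniformly from $\{1,\dots,\ell\}$, and use the priors above for
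\[
I=[\,q_0-2Ti,\ q_0+2Tj\,].
\]
Then $q_0$ is on the plateau. Since $1/\delta\le\sqrt n\le e^{\delta^2n}$, we have $|I|\le e^{C\delta^2n}$. For a large enough constant in the statement, $I$ and its measurement groups lie in the bulk of the chain.

By joint convexity of the chi-square divergence, for small $\theta$,
\[
\chi^2(P_\theta\|P)\le(1-\theta^2/\epsilon^2)^{-1/2}-1\le C\theta^2 .
\]
Different values of $i$, or of $j$, modify disjoint sets of blocks. The density of the planted law with respect to $P^{\otimes N}$ is therefore a product of two independent factors. Each factor is an average of $\ell$ independent nonnegative variables with mean $1$ and second moment at most $e^{C\theta^2n}$. The two laws are thus within total variation distance
\[
2\big(e^{C\theta^2n}/\ell\big)^{1/2}\le e^{-2\delta^2n}
\]
when $C_3$ is large. The same bound holds for the joint laws of the signal and the decoder's output.

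The constants are chosen in the order $s_0,C_1,C_2,C_3$, and then $\delta$ is taken small. Each term of (\ref{fail}) is then at most $e^{-2\delta^2n}$. Under the original iid law, the error in block $q_0$ is therefore less than $E_-(\alpha_c)+c$ with probability at most $3e^{-2\delta^2n}\le e^{-\delta^2n}$. \hfill$\blacksquare$

\section{Discussion}\label{disc}

\subsection{The original G-AMP recursion}

Theorem~\ref{th1} shows that the linear growth of the block size suggested in \cite{BKMZ} is not forced by the seeding matrices. It does not say whether G-AMP with parallel updates also works with logarithmic blocks. That recursion makes order $L$ products in every block, so on very long chains it is outside the scope of our lower bound too. We have not optimized the constants, and we make no numerical claim for the sizes simulated in \cite{BKMZ}.

\subsection{Short chains}

The total rate of a chain is $\alpha(1+w/L)$. Taking $L$ of order $1/\delta$ and $n$ of order $\delta^{-3}$ in Theorem~\ref{th2}(i) gives polynomial-time reconstruction at total rate $\alpha_c+O(N^{-1/4})$. The requirement $n\ge C\delta^{-3}$ comes from fitting order $1/\delta$ coefficients with order $\delta n$ reserved rows. We do not know whether it is necessary. If it could be lowered to $\delta^{-2}$, up to logarithms, the exponent $1/4$ would become $1/3$.

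\subsection{Scope of the lower bound}

Theorem~\ref{th2}(ii) limits access to the matrix, and is not an information-theoretic bound. It also concerns a single chain with a uniform bulk. If only the average error matters, one can avoid it by concatenating many chains, each with its own seeds. The two parts of the theorem then determine how far apart the seeds may be for these decoders, namely $\exp\Theta(\delta^2n)$ blocks.

\end{document}
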